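# Gluts from Compatible Sources: The Limits of Sequential Credulous Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilities over Belnap-Dunn logic allow for credulous aggregation, which adopts the highest degree of belief reported by any source. Taken over all formulas, these maxima need not form a probability function. We study the weaker demand that each new aggregate be a probability function lying *above* both the previous aggregate and the new source. Every policy that meets this demand can be driven into almost total contradiction by sources that all lie below one classical probability function. In a language with $n$ atoms, some such sequence of $2^{O(n)}$ sources leaves only a bounded expected number of atoms free of gluts, with a bound independent of $n$ and of the policy. For at most $k$ sources and $n\ge k^8$, the best possible guarantee lies between $n/k$ and $48n/k$ atoms. We derive consequences for approximately credulous policies, for cautious aggregation, and for the conjunctive combination of belief functions.

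## 1 Introduction

An agent who trusts her informants will want to retain whatever they tell her. Belnap-Dunn logic (BD) is designed for such an agent (Belnap, 1977). She records each report as it arrives, and if two reports disagree about an atom, that atom becomes both true and false. This procedure never invents a contradiction. If all reports are true of one classical world, her record remains consistent.

Klein, Majer and Rafiee Rad (2021) extend BD by probabilities and propose a counterpart to this procedure, *credulous aggregation*. It sets the belief in $\varphi$, and the belief in $\neg\varphi$, to the largest value reported. They also show that it cannot be applied to all formulas at once, since the maximum of two non-standard probability functions may violate their axioms (Fact 9 of the arXiv version). Bílková, Frittella, Majer and Nazari (2020) keep the maximum and accept that the result is no longer a probability function.

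There is another way to respond. We may insist on a probability function and ask only that it be *at least* the maximum. This can always be achieved, possibly at the price of additional gluts, and one might hope that a well-chosen policy keeps the price low. The most favourable test is a sequence of sources that all lie below a single classical probability function. We call such sources compatible. For them, the formula-by-formula rule reports no conflict at all, and an agent who sees all sources at once can choose an aggregate without gluts.

In this paper we determine the worst-case price for an agent who takes compatible sources one at a time (Section 3). We pursue three aims. The first is to show that no policy avoids an almost complete collapse. Suitable sources reduce the expected number of glut-free atoms to an absolute constant, however large the language (Section 4). We assume nothing about the policy beyond credulity. In particular, it may remember all previous sources and need not be continuous, symmetric or computable. The result covers every associative credulous rule, and it is optimal up to the constant, as one atom can always be protected.

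This construction uses exponentially many sources. Our second aim is therefore to find the rate of collapse. With at most $k$ sources and at least $k^8$ atoms, the optimal fraction of glut-free atoms is $\Theta(1/k)$. Here the sources are exact marginals of one classical probability function, and the argument also applies to approximately credulous policies (Section 5). The third aim is to transfer the collapse to cautious aggregation and to Dempster-Shafer theory (Section 6).

Apart from the two papers above, the closest work concerns the combination of dependent belief functions. Cattaneo (2003, 2011) studies rules that keep conflict low and discusses the tension between idempotency and associativity. We know of no earlier bound on the growth of the conflict that *every* sequential policy must incur. Section 7 returns to this literature and to the origins of our methods.

## 2 Logical Preliminaries

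Let $\mathrm{Prop}$ be a set of $n\geq 1$ atoms and $\mathrm{Lit}$ the set of its $2n$ literals. Formulas are built with $\neg,\wedge,\vee$. A **state** is a set $X\subseteq\mathrm{Lit}$. To decide whether $X$ supports a formula, push all negations to the atoms and count exactly the literals in $X$ as true. The sets of states defined by formulas are precisely the upward closed sets other than $\emptyset$ and $\mathcal P(\mathrm{Lit})$.

An atom $a$ is a **glut** of $X$ if $X$ contains both $a$ and $\neg a$, and a **gap** if it contains neither. We write $S(X)$ for the set of atoms that are not gluts of $X$. States without gaps and gluts are identified with classical **valuations** $v:\mathrm{Prop}\to\{\pm1\}$.

A **non-standard probability function** maps formulas to $[0,1]$, is monotone under BD-entailment, and satisfies $p(\varphi\wedge\psi)+p(\varphi\vee\psi)=p(\varphi)+p(\psi)$. By Theorem 4 of Klein et al. (2021), for each such $p$ there is a unique distribution on states under which $p(\varphi)$ is the probability that $\varphi$ is supported. Conversely, every distribution on states yields such a function. We identify the two and denote the set of these functions by $\mathbb P_{ns}$. We call $p$ **classical** if its distribution is concentrated on valuations.

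We write $p\sqsubseteq q$ if $p(\varphi)\le q(\varphi)$ for all $\varphi$. Our measure of the consistency that remains in $q$ is the expected number of glut-free atoms,
$$\gamma(q)=\sum_{a\in\mathrm{Prop}}\bigl(1-q(a\wedge\neg a)\bigr)=\mathbb E_{Z\sim q}|S(Z)|.$$

We use the finite case of a theorem of Strassen (1965), which is a weighted form of Hall's marriage theorem.

**Lemma 1 (Strassen).** *Let $\mu,\nu$ be distributions on finite sets, $R$ a relation between these sets, and $\delta\ge0$. There is a coupling of $\mu$ and $\nu$ giving $R$ probability at least $1-\delta$ iff $\mu(W)\le\nu(R[W])+\delta$ for all $W$.*

Taking $R$ to be inclusion, we see that $p(\varphi)\le q(\varphi)+\delta$ holds for all $\varphi$ iff $X\sim p$ and $Z\sim q$ can be coupled with $\Pr(X\subseteq Z)\geq1-\delta$.

We also use Hoeffding's (1963) inequality. The mean of $N$ values drawn uniformly, with or without replacement, from a finite population in $[0,1]$ exceeds the population mean by $\eta$ with probability at most $e^{-2N\eta^2}$.

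## 3 Credulous Policies

**Definition 1.** A **policy** is a map $F$ from finite sequences over $\mathbb P_{ns}$ to $\mathbb P_{ns}$ that sends the empty sequence to the point mass on $\emptyset$. It is **$\delta$-credulous** if, for all non-empty sequences and all $\varphi$,
$$F(p_1,\dots,p_t)(\varphi)\ \ge\ \max\bigl(F(p_1,\dots,p_{t-1})(\varphi),\ p_t(\varphi)\bigr)-\delta .$$
It is **credulous** if this holds with $\delta=0$.

Every binary rule $\oplus$ with $p,q\sqsubseteq p\oplus q$ yields a credulous policy by iteration. If $\oplus$ is associative and commutative, the outcome does not depend on the order or grouping of the sources. One such rule lets $p\oplus q$ be the law of $X\cup Z$ for independent $X\sim p$ and $Z\sim q$.

**Definition 2.** Sources $p_1,\dots,p_t$ are **compatible** if there is a classical $r$ with $p_i\sqsubseteq r$ for all $i$.

Compatible sources satisfy $p_i(\varphi\wedge\neg\varphi)=0$ and $\max_ip_i(\varphi)+\max_ip_i(\neg\varphi)\le1$. The four-valued credulous rule of Klein et al. hence assigns conflict $0$ to each individual formula.

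**Definition 3.** The **optimal guarantee** for $k\geq 1$ sources is
$$\Gamma(n,k)=\sup_F\ \inf_{\mathbf p}\ \gamma(F(\mathbf p)),$$
where $F$ ranges over credulous policies and $\mathbf p$ over compatible sequences of length at most $k$. We define $\Gamma(n)$ in the same way, without a bound on the length.

A small example shows where the difficulty lies. Let $p_1$ give mass $\frac12$ to each of $\{a\}$ and $\{\neg a\}$, and let $p_2$ do the same for an atom $b$. Their aggregate has no gap at $a$ or $b$, so it must take a stand on how the two atoms are correlated. The events "both are glut-free and have equal values" and "both are glut-free and have different values" cannot both have probability above $\frac12$. Say the first does not. Let $p_3$ give mass $\frac12$ to each of $\{a,b\}$ and $\{\neg a,\neg b\}$. The three sources are compatible. But literals cannot be withdrawn, so the final aggregate has a glut with probability at least $\frac12$.

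To iterate this argument, we replace distributions by single states.

**Definition 4.** Fix a finite set of source sequences that is closed under prefixes. A **player** assigns a state $Z(\mathbf p)$ to each of them, in such a way that $Z(\mathbf p,p)$ includes $Z(\mathbf p)$ and also includes some state of positive $p$-mass.

**Lemma 2.** *Let $\mathbf p$ be a random sequence of at most $k$ sources, with finitely many possible values. Let $h\geq 0$ be a function on states, and assume that $\mathbb E\,h(Z(\mathbf p))\le c$ for every player $Z$. Then for every $\delta$-credulous policy $F$, some possible value $\mathbf p_0$ of $\mathbf p$ satisfies*
$$\mathbb E_{Z\sim F(\mathbf p_0)}h(Z)\le c+2k\delta\max h.$$

*Proof.* We construct random states $Z'(\mathbf q)\sim F(\mathbf q)$ on the tree of prefixes, independently of $\mathbf p$. Start with $\emptyset$ at the root. By Lemma 1, $F(\mathbf q)$ and $F(\mathbf q,p)$ have a coupling in which inclusion fails with probability at most $\delta$. Draw $Z'(\mathbf q,p)$ from this coupling, conditionally on $Z'(\mathbf q)$.

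The upward closure of the support of $p$ has $p$-probability $1$. So $Z'(\mathbf q,p)$ lies in it with probability at least $1-\delta$. Each step thus violates Definition 4 with probability at most $2\delta$.

Along each branch, let $Z$ equal $Z'$ before the first violation and $\mathrm{Lit}$ from then on. Every realization of $Z$ is a player, and $\Pr(Z(\mathbf p)\ne Z'(\mathbf p))\le2k\delta$. Hence $\mathbb E\,h(Z'(\mathbf p))\le c+2k\delta\max h$. The claim follows by averaging over $\mathbf p$. ∎

Once a player's state has no gaps, it gives a value $\sigma(a)\in\{\pm1\}$ to each glut-free atom $a$. From then on the set of glut-free atoms can only shrink, and their values never change.

## 4 An Explosion Result

The main result of this paper is the following.

**Theorem 1.** *For every $n$ and every credulous policy $F$, there is a compatible sequence of $2^{O(n)}$ sources whose aggregate $q$ almost surely has no gaps and satisfies*
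$$\mathbb E_{Z\sim q}\,2^{|S(Z)|/10^4}\le2 .$$
*In particular $\gamma(q)\le10^4$. Moreover, $1\le\Gamma(n)\le10^4$ for all $n$.*

We have not tried to optimize the constant. For formulas, the theorem has the following consequence.

**Corollary 1.** *Let $q$ be the aggregate in Theorem 1.*

*i) For any $u$ distinct atoms $a_1,\dots,a_u$, we have $q\bigl(\bigvee_{i}(a_i\wedge\neg a_i)\bigr)\ge1-2^{1-u/10^4}$.*

*ii) For each $\varepsilon>0$ there is a set of at most $10^4/\varepsilon$ atoms such that every formula $\varphi$ built from $\ell$ atoms outside this set has $q(\varphi\wedge\neg\varphi)\ge1-\ell\varepsilon$.*

*Proof.* Part i) is Markov's inequality. For ii), set aside the atoms with $q(a\wedge\neg a)<1-\varepsilon$. If all atoms of $\varphi$ are gluts of a state, that state supports $\varphi\wedge\neg\varphi$. A union bound gives the claim. ∎

We now prepare the proof of Theorem 1. The obstacle is that sources reveal information about the classical function above them, and the policy may use this information to protect some atoms for good. We therefore use sources that are compatible with *every* remaining candidate for this function.

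### Objections

Let $\sigma:S\to\{\pm1\}$ be a partial valuation with $S\ne\emptyset$. The **objection** to $\sigma$ is the source $o_\sigma$ that picks $a\in S$ uniformly and reports the single literal giving $a$ the value $-\sigma(a)$. A player who has received $o_\sigma$ holds a literal contrary to $\sigma$. Hence $\sigma$ can never afterwards be the valuation on her glut-free atoms.

Put $M=30000$ and fix a finite indexed family $(v_i)$ of valuations. A **pool** is a set $I$ of at least $M$ indices. For a set $J$ of exactly $M$ indices, let $r_J$ be the law of $\epsilon v_i$, with $(\epsilon,i)$ uniform in $\{\pm1\}\times J$. This is a classical probability function.

**Definition 5.** We call $\sigma$ **refutable** at a pool $I$ if $o_\sigma\sqsubseteq r_J$ for every $M$-element set $J\subseteq I$. An index $i$ **matches** a set $G\subseteq S$ if $v_i$ or $-v_i$ agrees with $\sigma$ throughout $G$.

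**Lemma 3.** *If $\sigma:S\to\{\pm1\}$ is not refutable at $I$, there are $j\in\{1,\dots,M\}$ and $G\subseteq S$ such that $j$ distinct indices in $I$ match $G$ and*
$$|G|>\Bigl(1-\frac j{2M}\Bigr)|S|.$$

*Proof.* Choose $J\subseteq I$ with $o_\sigma\not\sqsubseteq r_J$. Let $R$ relate $(\epsilon,i)\in\{\pm1\}\times J$ to $a\in S$ when $\epsilon v_i(a)\ne\sigma(a)$. A coupling of the two uniform distributions concentrated on $R$ would show $o_\sigma\sqsubseteq r_J$. So by Lemma 1 some $W$ has
$$|R[W]|/|S|<|W|/(2M).$$
Then $W\neq\emptyset$ and $R[W]\ne S$. The latter implies that $W$ never contains both $(1,i)$ and $(-1,i)$. Take $j=|W|$ and $G=S\setminus R[W]$. ∎

### The sequence of sources

Put $g_e=196\cdot12^e$, and let $e^*\geq 1$ be least with $g_{e^*}\ge n$. The initial pool has $2^{3g_{e^*}}$ indices and lists each valuation equally often.

The sequence opens with one source for each atom $a$, giving mass $\frac12$ to each of $\{a\}$ and $\{\neg a\}$. After these sources a player has no gaps. Let $\sigma$ be the valuation on her glut-free atoms at this point. Matching will always refer to this $\sigma$.

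Next come **epochs** $e=e^*,\dots,1$. Write $g=g_e$ and $g'=g_{e-1}=g/12$. The epoch starts with a pool $I_0$ of size $2^{3g}$ and has $50$ rounds. In round $t$ we draw a uniformly random subset $I_t\subseteq I_{t-1}$ of size
$$|I_t|=2^{\,g/2-(t-1)g/196}.$$
We then present, in a fixed order, the objections to all partial valuations that are refutable at $I_t$. The pool $I_{50}$ has size $2^{g/4}=2^{3g'}$ and starts the next epoch.

The sequence has length at most $n+50e^*3^n=2^{O(n)}$, and it is always compatible. Indeed, let $J$ consist of any $M$ indices of the last pool, which has size $2^{588}$. As $J$ is contained in every pool, $r_J$ lies above every objection presented. It also lies above the opening sources, since it makes each atom true with probability $\frac12$.

### The effect of one epoch

Fix a player. Let $\pi_I(G)$ be the fraction of indices in $I$ that match $G$. We call a position with pool $I$ and set of glut-free atoms $S$ **$g$-good** if
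$$|S|\le24g\qquad\text{and}\qquad\pi_I(G)\le2^{1-|G|}+2^{1-g}\quad\text{for all non-empty }G\subseteq S .$$
The position after the opening is $g_{e^*}$-good, since there $\pi_I(G)=2^{1-|G|}$.

**Lemma 4.** *Condition on any history after which epoch $e$ starts in a $g$-good position. Then the epoch ends in a $g'$-good position with probability at least $1-50\cdot2^{-g/196}$.*

*Proof.* Let $S_0$ be the set of glut-free atoms at the start, and $S_t$ this set after round $t$. Choose by a fixed rule an index $i_t\in I_t$ and a set $G_t\subseteq S_t$ matched by $i_t$, with $|G_t|$ as large as possible. We consider three bad events.

*(a) Some $g$-element set $G\subseteq S_0$ is matched by $50$ distinct indices in $I_1$.* There are at most $2^{24g}$ such sets $G$. Each is matched by at most $2^{2-g}|I_0|$ indices in $I_0$. Any $50$ given indices all lie in $I_1$ with probability at most $(|I_1|/|I_0|)^{50}$. So (a) has probability at most
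$$2^{24g}\bigl(2^{2-g}\,2^{g/2}\bigr)^{50}=2^{100-g}.$$

*(b) We have $i_t\in I_{t+1}$ for some $t\le49$.* The index $i_t$ is determined before $I_{t+1}$ is drawn. So (b) has probability at most $49\cdot2^{-g/196}$.

*(c) Some $G\subseteq S_0$ has $\pi_{I_{50}}(G)>\pi_{I_0}(G)+2^{-g'}$.* The pool $I_{50}$ is a uniform subset of $I_0$ of size $2^{3g'}$. By Hoeffding's inequality, (c) has probability at most $2^{24g}\exp(-2^{g'+1})$. This is at most $2^{-g}$, because $g'\ge196$.

As $g\ge2352$, the three bounds add up to at most $50\cdot2^{-g/196}$. Assume now that no bad event occurs. Since (c) fails and $2^{1-g}+2^{-g'}\le2^{1-g'}$, the second condition for $g'$-goodness holds. It remains to show $|S_{50}|\le2g=24g'$.

Suppose that $|S_{50}|>2g$, and fix $t\in\{1,\dots,50\}$. The restriction of $\sigma$ to $S_t$ is not refutable at $I_t$, for otherwise the player would have received the objection to it in round $t$. Let $j$ and $G\subseteq S_t$ be given by Lemma 3. Since $j\le M$, we have $|G|>|S_t|/2>g$. Since (a) fails, this forces $j<50$. By the choice of $G_t$,
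$$|S_t\setminus G_t|\le|S_t\setminus G|<\frac{50}{2M}\cdot24g=\frac g{50}.$$

Consequently $S_{50}\cap G_1\cap\dots\cap G_{50}$ has more than $2g-g=g$ elements. This set is matched by $i_1,\dots,i_{50}$. These indices lie in $I_1$, and they are distinct because (b) fails. So (a) occurs, a contradiction. ∎

*Proof of Theorem 1.* Fix a player and let $S$ be her final set of glut-free atoms. If every epoch ends in a good position, then $|S|\le24g_0=4704$. By Lemma 4, epoch $e$ is the first to end in a position that is not good with probability at most $50\cdot2^{-12^e}$. In that case the epoch started in a good position, so $|S|\le4704\cdot12^e$. Therefore
$$\mathbb E\,2^{|S|/10^4}\le2^{0.4704}+50\sum_{e\ge1}2^{-0.5296\cdot12^e}<1.386+0.612<2 .$$
Lemma 2 with $\delta=0$ gives the required sequence. The opening sources ensure $q(a\vee\neg a)=1$ for every atom $a$. Jensen's inequality gives $\gamma(q)\le10^4$.

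It remains to show $\Gamma(n)\ge1$. Fix an atom $a$ and let $Y=\mathrm{Lit}\setminus\{a,\neg a\}$. For a non-empty sequence, put $b=\max_ip_i(a)$ and $d=\max_ip_i(\neg a)$. If $b+d\le1$ and all $p_i(a\wedge\neg a)$ are $0$, give masses $b$, $d$ and $1-b-d$ to $Y\cup\{a\}$, $Y\cup\{\neg a\}$ and $Y$. Otherwise give all mass to $\mathrm{Lit}$. This aggregate lies above every source and increases as sources are added, so the policy is credulous. On compatible sequences the first case applies, and $a$ is never a glut. ∎

## 5 Aggregating a Bounded Number of Sources

One might suspect that Theorem 1 depends on the large number of sources, on their peculiar form, or on exact credulity. We now show that a collapse occurs without any of these. For a classical $r$ and a set $U$ of atoms, the **marginal** of $r$ on $U$ is the source that draws $v\sim r$, reports its literals on $U$, and leaves gaps elsewhere. Such a source is an expert who has exactly the right probabilities on her subject and is silent about the rest. Marginals of the same $r$ are compatible.

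**Theorem 2.** *Let $k\ge1$, $n\ge k^8$ and $\delta\ge0$. For every $\delta$-credulous policy, there is a sequence of at most $k$ marginals of one classical probability function whose aggregate $q$ satisfies*
$$\gamma(q)\le\Bigl(\frac{48}k+2k\delta\Bigr)n .$$

**Theorem 3.** *For all $n,k\ge1$ we have $\Gamma(n,k)\ge n/k$.*

**Corollary 2.** *i) If $n\ge k^8$, then $n/k\le\Gamma(n,k)\le48n/k$.*

*ii) Let $0<\delta\le1$, $k=\lceil5/\sqrt\delta\,\rceil$ and $n\ge k^8$. For every $\delta$-credulous policy, some compatible sequence of at most $k$ sources makes the average of $q(a\wedge\neg a)$ over all atoms at least $1-22\sqrt\delta$.*

The corollary follows by substitution. For Theorem 2, we present marginals in phases. Each phase discloses a secret on which no earlier source depends, and thereby roughly halves the number of glut-free atoms outside a small exceptional set.

*Proof of Theorem 2.* The claim is trivial for $k\le48$. Otherwise choose $K=2^\kappa$ with $4K\le k<8K$, so that $\kappa\ge3$. Put
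$$T=2\kappa,\qquad m=15\kappa^2,\qquad k_t=2^{\kappa-\lfloor t/2\rfloor}\quad(0\le t\le T).$$
Then $k_T=1$, and
$$\sum_{t=0}^Tk_t=4K-3,\qquad\sum_{t=0}^T\frac{2^{-t}}{k_t}\le\frac3K.\tag{1}$$

*Step 1: Types and cells.* Let $\Theta=\mathbb F_K^2$ be the set of **types**. As $T+1\le K$, we can pick distinct $c_0,\dots,c_T\in\mathbb F_K$. For each $t$, split $\mathbb F_K$ into $k_t$ equal parts, and partition the types $(\alpha,\beta)$ according to the part that contains $\alpha+\beta c_t$. Call this partition $P_t$ and its members **cells**. For $s\ne t$, the map $(\alpha,\beta)\mapsto(\alpha+\beta c_s,\alpha+\beta c_t)$ is a bijection. Hence
$$|A\cap B|=\frac{|\Theta|}{k_sk_t}\qquad\text{for }A\in P_s,\ B\in P_t.\tag{2}$$
Let $\mathcal A_t=P_0\cup\dots\cup P_{t-1}$.

*Step 2: Atoms.* Let $H$ be a direct sum of copies of $\mathbb F_2^m$. It has one block for each $t\in\{1,\dots,T\}$, and one block for each pair $(t,A)$ with $1\le t\le T$ and $A\in\mathcal A_t$. Its dimension satisfies
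$$D\le4KTm=120\kappa^3K\le480K^2.$$
Put $L=\lfloor n/K^2\rfloor$. From $n\ge(4K)^8$ we get $L\ge8DK^4$.

There are $h_1,\dots,h_L\in H$ such that the functions $\chi_w(j)=(-1)^{w\cdot h_j}$ satisfy
$$|\operatorname{avg}_j\chi_w(j)|\le\frac1{2K^2}\qquad\text{for all }w\in H\setminus\{0\}.\tag{3}$$
Indeed, by Hoeffding's inequality, independent uniform vectors $h_j$ fail (3) with probability at most $2^{D+1}e^{-L/(8K^4)}\le2^{D+1}e^{-D}<1$.

Label $K^2L$ of the atoms by the pairs $(\theta,j)$ with $\theta\in\Theta$ and $1\le j\le L$. Fewer than $K^2$ atoms remain. They will be true in all valuations below, and no source will mention them.

*Step 3: Sources.* Given **secrets** $y=(y_t)$ and **masks** $x=(x_{t,A})$, all in $\mathbb F_2^m$, define $w=w(\theta,x,y)\in H$ blockwise by
$$w_t=y_t+\sum_{A\in\mathcal A_t:\ \theta\in A}x_{t,A},\qquad w_{t,A}=\begin{cases}x_{t,A}&\text{if }\theta\notin A,\\0&\text{if }\theta\in A.\end{cases}\tag{4}$$
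Let $v_{x,y}$ be the valuation that gives the atom $(\theta,j)$ the value $\chi_{w(\theta,x,y)}(j)$. Let $r_y$ be the law of $v_{x,y}$ for uniform $x$.

Choose $y$ uniformly. In **phase** $t=0,\dots,T$ we present, for each $B\in P_t$, the marginal of $r_y$ on the atoms with type in $B$. By (1) there are at most $k$ sources.

Consider $A\in P_s$ and $t>s$. Adding the same vector to $y_t$ and $x_{t,A}$ leaves $w(\theta,x,y)$ unchanged for all $\theta\in A$. As $x$ is uniform, the source for $A$ does not depend on $y_t$. So the sources before phase $t$ are determined by $y_1,\dots,y_{t-1}$.

*Step 4: Secrets are unlikely to be anticipated.* Fix a player. After phase $0$ no labelled atom is a gap. Let $z_t(\theta,j)$ be $0$ if the atom $(\theta,j)$ is a glut after phase $t$, and let it be the value of this atom otherwise. Put $f_t(\theta)=\operatorname{avg}_j|z_t(\theta,j)|$, the fraction of atoms of type $\theta$ that are glut-free.

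In phase $t\ge1$, call $w\in H$ **heavy** for $\theta$ if
$$\operatorname{avg}_jz_{t-1}(\theta,j)\chi_w(j)\ge1/K.$$
If exactly $\ell$ vectors are heavy for $\theta$, the Cauchy-Schwarz inequality and (3) give
$$\frac{\ell^2}{K^2}\le\operatorname{avg}_j\Bigl(\sum_{w\text{ heavy}}\chi_w(j)\Bigr)^2\le\ell+\frac{\ell^2}{2K^2}.$$
Thus $\ell\le2K^2$. Let $\Lambda_t\subseteq\mathbb F_2^m$ collect the blocks $w_t$ and $w_{t,A}$, for $A\in\mathcal A_t$, of all $w$ that are heavy for some type in phase $t$. Then $|\Lambda_t|\le K^2\cdot2K^2\cdot4K\le K^6$.

Call $y_t$ **anticipated** if it is a sum of $t+1$ elements of $\Lambda_t$, with repetitions allowed. By Step 3, $y_t$ is independent of $\Lambda_t$. So the probability that some secret is anticipated is at most
$$T\,K^{6(T+1)}\,2^{-m}\le2^{7\kappa-3\kappa^2}\le1/K.\tag{5}$$
In the next step, and in deriving (7), we assume that no secret is anticipated.

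*Step 5: The effect of one phase.* Let $t\ge1$ and $B\in P_t$. By Definition 4, there is some $x$, depending on $B$, such that after phase $t$ the player holds all literals of $v_{x,y}$ on the atoms with type in $B$. Fix this $x$. Call $\theta\in B$ **spared** in phase $t$ if $w(\theta,x,y)$ is heavy for $\theta$.

An atom with type in $B$ can stay glut-free only if its value agrees with $v_{x,y}$. So if $\theta$ is not spared, then with $w=w(\theta,x,y)$,
$$f_t(\theta)\le\operatorname{avg}_j\frac{|z_{t-1}(\theta,j)|+z_{t-1}(\theta,j)\chi_w(j)}2\le\frac{f_{t-1}(\theta)+1/K}2.\tag{6}$$

We claim that the spared types in $B$ all lie in a single cell $A\in\mathcal A_t$. Suppose not. Then for every $A\in\mathcal A_t$, some spared type in $B$ lies outside $A$, and (4) shows $x_{t,A}\in\Lambda_t$. Now take any spared $\theta\in B$. It lies in exactly $t$ cells of $\mathcal A_t$, and the block $w_t$ of $w(\theta,x,y)$ belongs to $\Lambda_t$. By (4), $y_t$ is anticipated. This contradiction proves the claim.

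Now apply (2) and sum over the $k_t$ cells $B$. Since $k_s\ge k_{t-1}$ for $s<t$, at most a fraction $1/k_{t-1}$ of all types is spared in phase $t$.

*Step 6: Counting.* For each type $\theta$, let $s(\theta)$ be the largest $s\in\{0,\dots,T\}$ such that $\theta$ is not spared in any of the phases $1,\dots,s$. By (6) and the monotonicity of $f_t$, we have $f_T(\theta)\le2^{-s(\theta)}+1/K$. The fraction of types with $s(\theta)=s$ is at most $1/k_s$. For $s<T$ this follows from Step 5, and for $s=T$ from $k_T=1$. Hence (1) yields
$$\operatorname{avg}_\theta f_T(\theta)\le4/K.\tag{7}$$

Adding the contributions of the event in (5) and of the unlabelled atoms, every player ends with at most
$$\frac{4n}K+\frac nK+K^2\le\frac{6n}K\le\frac{48n}k$$
glut-free atoms in expectation. Lemma 2 with $h(Z)=|S(Z)|$ completes the proof. ∎

The policy that matches this bound waits for one sufficiently informative source and then sacrifices every atom on which that source is silent.

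*Proof of Theorem 3.* For a state $X$, let $X^*$ result from turning all its gaps into gluts. Let $q$ be the current aggregate and $p$ the new source. If $p\sqsubseteq q$, keep $q$. Otherwise draw $Z\sim q$ and $X\sim p$ independently, and call an atom *fresh* if it is a gap of $Z$ but not of $X$. If the expected number of fresh atoms is less than $n/k$, pass to the law of $Z\cup X$. If not, *lock* by passing to the law of $Z\cup X^*$. This policy is credulous.

Consider at most $k$ sources below a classical $r$. Each of them is almost surely glut-free.

Suppose the policy locks at a source $p$. Fresh atoms are not gluts of $Z\cup X^*$, so the new aggregate has $\gamma\ge n/k$. Moreover, $X\sim p$ and $v\sim r$ can be coupled with $X\subseteq v$, and then $v\subseteq X^*$. The new aggregate thus lies above $r$, and no later source changes it.

Suppose instead that the policy never locks. Then each step lowers the expected number of gaps by less than $n/k$. Before the last source arrives, this number is still at least $n-(k-1)n/k=n/k$. The last source turns none of these gaps into gluts. ∎

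## 6 Cautious Aggregation and Belief Functions

Klein et al. also consider *cautious* aggregation, which takes minima. Call a map from non-empty source sequences to $\mathbb P_{ns}$ **cautious** if each aggregate lies below the newest source and below the previous aggregate, if there is one. Such an agent can be driven into almost total ignorance.

**Corollary 3.** *For every $n$ and every cautious map, there is a finite sequence of sources, all lying above one classical probability function, whose aggregate $q$ satisfies $\sum_aq(a\vee\neg a)\le10^4$.*

Note that each of these sources assigns probability $1$ to all $n$ formulas $a\vee\neg a$.

*Proof.* Exchanging gaps with gluts is an involution on states that reverses inclusion and fixes valuations. It hence reverses $\sqsubseteq$ and fixes classical probability functions. Conjugating a cautious map by this involution gives a credulous policy, to which Theorem 1 applies. ∎

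In Dempster-Shafer theory, a mass function is the law of a random subset of a finite frame. We allow mass on the empty set. A mass function $m'$ is a **specialization** of $m$ if the two can be coupled so that the $m'$-set is contained in the $m$-set (Dubois and Prade, 1986). Among common specializations of given sources, those with a large expected cardinality count as the less committed ones.

**Corollary 4.** *On a frame with $2n$ elements, consider any binary rule that is defined on all pairs of mass functions and whose output specializes both inputs. There is a finite sequence of mass functions with a common specialization concentrated on $n$-element sets, whose successive combination by the rule has expected cardinality at most $10^4$.*

*Proof.* Identify the frame with $\mathrm{Lit}$, and let a state $X$ correspond to the set $\mathrm{Lit}\setminus X$. By Lemma 1, specialization corresponds to moving up in $\sqsubseteq$. The rule thus induces a credulous policy. Valuations correspond to $n$-element sets, and a state $Z$ without gaps corresponds to a set of size $|S(Z)|$. Now apply Theorem 1. ∎

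## 7 Conclusions

Credulous aggregation can be extended to entire probability functions once we allow it to exceed the maximum. We have shown what this costs in the worst case when sources are taken one at a time. With unrestricted compatible sources, only a bounded expected number of atoms can be kept free of gluts. With at most $k$ of them, and $n\ge k^8$, the number is of order $n/k$. In both cases, no policy beats by more than a constant factor one that deliberately gives up most of the language. An agent who wants a better guarantee must be prepared to lower earlier beliefs, to discount her sources, or to leave $\mathbb P_{ns}$, as Bílková et al. (2020) do.

Several constructive proposals for belief functions pursue a related goal. Cattaneo (2003) minimizes conflict, and Destercke, Dubois and Chojnacki (2007) maximize expected cardinality. Denœux (2008) obtains an associative, commutative and idempotent rule on non-dogmatic mass functions. Bílková et al. (2024) study Dempster's rule over BD. Corollary 4 complements these proposals by a limit that applies to every everywhere-defined specializing rule.

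Our proofs draw on familiar tools from online computation and coding theory. Lemma 2 combines Strassen's theorem with Yao's (1977) averaging principle. Large gaps between sequential and simultaneous solutions are known for graph colouring (Halldórsson and Szegedy, 1994). Batches of requests that force an algorithm to follow one of many candidate solutions appear in lower bounds for online set cover (Doron-Arad and Naor, 2026). Condition (3) describes a small-bias set in the sense of Naor and Naor (1993), and the count of heavy vectors is the usual Johnson-type argument.

Two questions remain open. The first is the exact value of $\sup_n\Gamma(n)$, which we have only placed between $1$ and $10^4$. The second is the order of $\Gamma(n,k)$ for $k>n^{1/8}$. In particular, we do not know whether polynomially many sources suffice to reduce the expected number of glut-free atoms to a constant.
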